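\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\begin{document}

\title{Sharp Curvature Safeguards for a Limited Memory Subspace Minimization Conjugate Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularized limited memory subspace minimization conjugate gradient method RL\_SMCG of Sun, Liu and Liu discards its conjugate direction when the curvature along the last step falls below a constant threshold. In this paper, we determine how far this safeguard can be relaxed for functions that are bounded below and have a Lipschitz gradient. Let the thresholds form a nonincreasing sequence $\xi_k\ge0$, keep the other parameters at their default values, let the dimension be at least $12$, and allow all stepsizes that satisfy the line search conditions. Then $\lim\|g_k\|=0$ is guaranteed if and only if $\inf\xi_k>0$, and $\liminf\|g_k\|=0$ is guaranteed if and only if $\sum\xi_k=\infty$. For a fixed initial gap and a fixed Lipschitz constant $L$ that is large enough relative to $\xi_1$, the worst value of $\min_{k\le N}\|g_k\|^2$ has the exact order $(1+\sum_{k\le N}\xi_k/L)^{-1}$. The positive results follow from a Zoutendijk-type condition with the first power of the cosine. In the other direction, for every summable sequence of such thresholds we construct a function with compact level sets on which the iterates approach a cycle of nonstationary points, although no curvature, quadratic closeness or orthogonality test ever interrupts the conjugate gradient iteration.
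\end{abstract}

\section{Introduction}\label{sec1}

We study the problem
\begin{equation}\label{prob}
\min_{x\in\mathbb R^n}f(x),
\end{equation}
in which $f$ is bounded below and has an $L$-Lipschitz gradient $g$. Convexity is not assumed.

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $f_*=\inf f$. The norm is Euclidean, and $\theta_k$ is the angle between the search direction $d_k$ and $-g_k$.

Convergence proofs for nonlinear conjugate gradient (CG) methods usually start from the Zoutendijk condition \cite{Zoutendijk70}
\begin{equation}\label{zout}
\sum_k\|g_k\|^2\cos^2\theta_k<\infty .
\end{equation}
Some control of $\theta_k$ is necessary. Powell \cite{Powell84} showed that the Polak--Ribi\`ere--Polyak (PRP) method with exact line searches, which coincides with the Hestenes--Stiefel (HS) method, can approach a cycle of nonstationary points. Dai \cite{Dai02} gave a cycle of this kind for the Wolfe line search, and Diao \cite{Diao26} has recently given counterexamples for BFGS-type and HS methods under arbitrary strong Wolfe constants. Gilbert and Nocedal \cite{GN92} restored convergence on bounded level sets by keeping the CG parameter nonnegative. Dai et al.\ \cite{Dai99} showed that boundedness cannot be omitted from that result.

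The subspace minimization CG (SMCG) methods, which go back to Yuan and Stoer \cite{Yuan95} and were developed in \cite{Dai16,Liu19,Zhao21}, use another remedy. They return to $-g_k$ when the curvature $s_{k-1}^Ty_{k-1}/\|s_{k-1}\|^2$ is below a threshold $\xi_k$. Otherwise $\cos\theta_k$ is at least a multiple of $\xi_k/L$, so \eqref{zout} yields convergence if $\sum\xi_k^2=\infty$. A threshold of order $k^{-1/2}$ is used in \cite{Liu19}. Sun, Liu and Liu \cite{Sun23} combined SMCG with the orthogonality test of Hager and Zhang \cite{Hager13} and with a regularized quasi-Newton (RQN) iteration in the span of the last $m$ directions. Their algorithm RL\_SMCG has a constant lower threshold $\bar\xi_1$ and a constant upper threshold $\bar\xi_2$, and they proved that $\lim\|g_k\|=0$.

Three questions remain after their analysis.\\
(i) The thresholds interrupt the CG iteration even on ill-conditioned convex quadratics. How fast may they be relaxed?\\
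(ii) The proof in \cite{Sun23} gives $\|g_k\|\le\varepsilon$ within $O(\bar\xi_2^{\,2}\bar\xi_1^{-2}\varepsilon^{-2})$ iterations, and the default value of $\bar\xi_1$ is $10^{-10}$. How much of this dependence is real?\\
(iii) The cycles of Powell and Dai have two or three variables, and in such dimensions RL\_SMCG switches to its RQN iteration. Does the orthogonality test make the thresholds unnecessary?

Those cycles do not answer (i) either, because their curvatures decay geometrically. We answer all three questions, under the parameter conditions of Section \ref{sec2}, which the default values satisfy. The contributions are as follows.
\begin{enumerate}
\item Whatever the thresholds, RL\_SMCG satisfies
\[
\sum_k\Big(\min_{j\le k}\|g_j\|^2\Big)\cos\theta_k<\infty .
\]
Hence $\sum\xi_k=\infty$ suffices for $\liminf\|g_k\|=0$, and the upper threshold can be deleted (Theorem \ref{Th1}).
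\item For nonincreasing thresholds that are small relative to $L$, and for $n>m\ge2$, the resulting rate is attained up to a constant factor (Theorem \ref{Th2}). In particular, for fixed $L$ and initial gap, the published algorithm has worst-case complexity $\Theta(\bar\xi_1^{-1}\varepsilon^{-2})$. If the thresholds decrease to zero, however slowly, the conclusion $\lim\|g_k\|=0$ can fail (Theorem \ref{Th3}).
\item For every nonincreasing summable sequence of thresholds, and for $n>m\ge6$, there is a function with compact level sets on which RL\_SMCG approaches a nonstationary cycle (Theorem \ref{Th4}). This holds for every tolerance below one in the orthogonality test.
\end{enumerate}

The third result is the main one. Its geometry, with long steps back and forth near a line, is due to Powell \cite{Powell84}. The new ingredient is a family of such cycles whose contraction ratio can be moved continuously up to one and whose gradients are nearly orthogonal. The run drifts slowly through this family. Bounds on $\theta_{k+1}$ in terms of $(s_k,y_k)$ go back to \cite{Polak69,Powell77}, but we know of no earlier statement of the first-power condition. Prescribing the iterates and then interpolating is a standard technique, see \cite{Cartis10}. Gradients that run through orthogonal directions are also used against finite memory in \cite{Kuruzov26}, which concerns exact subspace minimization of strongly convex functions.

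Section \ref{sec2} states the algorithm with variable thresholds. Section \ref{sec3} proves the upper bounds, Section \ref{sec4} constructs the examples, and Section \ref{sec5} concludes.

\section{The Algorithm RL\_SMCG with Variable Safeguards}\label{sec2}

We recall Algorithm 1 of \cite{Sun23}, with stopping tolerance zero. The constants $\bar\xi_1$ and $\bar\xi_2$ are replaced by sequences $\xi_k\in[0,\infty)$ and $\zeta_k\in(0,\infty]$, $k\ge1$. The other parameters are fixed and satisfy
\[
0\le\bar\xi_3<1,\qquad 0<\tilde\eta_0<\tilde\eta_1<1,\qquad 0<\sigma<1,\qquad 0<\delta_{\min}\le\delta_k\le1/20 .
\]
The defaults are $\bar\xi_3=5\cdot10^{-5}$, $\tilde\eta_0=10^{-9}$, $\tilde\eta_1=0.5$, $\sigma=0.9999$, $\delta_k=5\cdot10^{-4}$ and $m=\min\{n,11\}$.

\subsection{Direction Selection}

\subsubsection{SMCG iteration}
The first direction is $d_0=-g_0$. For $k\ge1$, abbreviate $g=g_k$, $s=s_{k-1}$ and $y=y_{k-1}$. The lower and upper safeguards are
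\begin{equation}\label{safe}
s^Ty\ge\xi_k\|s\|^2,\qquad \|y\|^2\le\zeta_k\,s^Ty ,
\end{equation}
and closeness to a quadratic is measured by $t_k=|2(f_{k-1}-f_k+g^Ts)/s^Ty-1|$. There are three cases.

\textbf{(i)} If both safeguards hold, $d_k$ is a positive multiple of
\begin{equation}\label{smcg}
\bar d_k=\frac{(g^Ty\,g^Ts-s^Ty\,\|g\|^2)\,g+(g^Ty\,\|g\|^2-\rho_k\,g^Ts)\,s}{\Delta_k},
\end{equation}
where $\rho_k=\frac32\|y\|^2\|g\|^2/s^Ty$ and $\Delta_k=\frac32\|y\|^2\|g\|^2-(g^Ty)^2$. The multiple comes from a cubic regularization. It equals one when the quadratic closeness test is passed, in particular when $t_k=0$.

\textbf{(ii)} If only the lower safeguard holds and $|g^Ty\,g^Ts|\le\bar\xi_3\,s^Ty\,\|g\|^2$, then $d_k$ is the HS direction
\begin{equation}\label{hs}
d_k^{HS}=-g+\frac{g^Ty}{s^Ty}\,s .
\end{equation}

\textbf{(iii)} Otherwise $d_k=-g_k$.

The algorithm also contains the adaptive restart of Dai and Kou \cite{Dai13}, whose counters we update as in that paper. It can set $d_k=-g_k$ only if the number of consecutive nearly quadratic steps differs from the number of steps since the last restart. It therefore never acts on a run with $t_k=0$ for all $k$. Algorithm 1 of \cite{Sun23} has no periodic restart.

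\subsubsection{RQN iteration}
Let $\mathcal S_k$ be the span of $d_{k-1},\dots,d_{k-m}$, with negative indices omitted. The algorithm switches to the RQN iteration when
\begin{equation}\label{orth}
\dist\{g_k,\mathcal S_k\}\le\tilde\eta_0\|g_k\| .
\end{equation}
Let the columns of $Z$ be an orthonormal basis of this subspace. As long as $\|Z^Tg_k\|^2>(1-\tilde\eta_1^2)\|g_k\|^2$, the direction is $d_k=-Z\hat B^{-1}Z^Tg_k$. The matrix $\hat B$ is obtained from the identity by at most $l$ BFGS updates. Each update uses a pair $\hat s=Z^Ts_i$, $\hat y=Z^Ty_i+\mu\hat s$, where $s_i$ lies in the subspace, $0\le\mu\le\mu_{\max}$ and $\hat s^T\hat y\ge\upsilon\|\hat s\|^2$, with $\upsilon>0$.

\subsection{The Line Search and the Initial Stepsize}

The step $s_k$ is a positive multiple of $d_k$. Whether or not the acceleration step of \cite{Sun23} is taken, it satisfies the following generalization of the Zhang--Hager conditions \cite{Zhang04}:
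\begin{equation}\label{wolfe}
f_{k+1}\le C_k+Q_{k+1}\delta_k\,g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k .
\end{equation}
Here $C_0=f_0$, $Q_1=2$, $C_1=\min\{C_0,f_1+1\}$, and for $k\ge1$
\begin{equation}\label{ref}
Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=C_k+(f_{k+1}-C_k)/Q_{k+1}.
\end{equation}
The weight is $\eta_k=1$ if $k>100$ and $C_k-f_{k+1}>0.95|C_k|$, and $\eta_k=0.9$ otherwise. The acceleration is not attempted when the directional derivative vanishes at the point returned by the line search.

By a \emph{run} we mean a sequence produced by these rules with any stepsizes satisfying \eqref{wolfe}, as in the convergence theorem of \cite{Sun23}. Our examples also take account of the initial stepsize. In case (i) with $t_k=0$, this is the minimizer $\bar\alpha_k$ of the quadratic that interpolates $\phi(0)$, $\phi'(0)$ and $\phi(1)$, where $\phi(\alpha)=f(x_k+\alpha d_k)$, projected onto an interval $[\alpha_{\min},\alpha_{\max}]$.

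\section{Convergence Analysis}\label{sec3}

We use the hypothesis of \cite{Sun23}.

\begin{assumption}\label{Ass1}
The function $f$ is bounded below. On a neighborhood of $\{x:f(x)\le f_0\}$ it is differentiable and satisfies $\|g(x)-g(x')\|\le L\|x-x'\|$.
\end{assumption}

\begin{lemma}\label{Lem1}
Let $g\ne0$, $s^Ty>0$ and $\chi=s^Ty/(\|s\|\|y\|)$. Then $\cos\theta_k\ge\chi/12$ in case (i), and $\cos\theta_k\ge(1-\bar\xi_3)\chi/2$ in case (ii).
\end{lemma}

\begin{proof}
Multiplying $g$, $s$ or $y$ by a positive number changes \eqref{smcg} and \eqref{hs} only by positive factors, and preserves the inequality involving $\bar\xi_3$. So assume $\|g\|=\|s\|=\|y\|=1$, and put $r=g^Ts/\chi$ and $b=g^Ty\in[-1,1]$.

In case (i), $\Delta_k\ge1/2$ and $\Delta_k\bar d_k=\chi(rb-1)g+(b-\frac32r)s$. Hence
\[
-\Delta_kg^T\bar d_k=\chi\big(1-2rb+\tfrac32r^2\big)\ge\chi\big(1-2|r|+\tfrac32r^2\big),\qquad \Delta_k\|\bar d_k\|\le2+\tfrac52|r| .
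\]
The claim follows because $18r^2-\frac{53}2|r|+10>0$. In case (ii), $-g^Td_k=1-rb\ge1-\bar\xi_3$ and $\|d_k\|\le2/\chi$.
\end{proof}

\begin{lemma}\label{Lem2}
Suppose that Assumption \ref{Ass1} holds. Then every run satisfies
\begin{equation}\label{budget}
\sum_k|g_k^Ts_k|\le2(f_0-f_*)/\delta_{\min}.
\end{equation}
Moreover, there is $c_*\in(0,1]$, depending only on $L$ and the fixed parameters, such that for $k\ge1$
\begin{equation}\label{angle}
\cos\theta_k\ge c_*\frac{s_{k-1}^Ty_{k-1}}{L\|s_{k-1}\|^2},\qquad \cos\theta_k\ge c_*\min\{1,\xi_k/L\}.
\end{equation}
\end{lemma}

\begin{proof}
If $d_k$ is a descent direction, then \eqref{wolfe} gives $s_k^Ty_k>0$ and $f_{k+1}\le C_{k+1}\le C_k$. Then $d_{k+1}$ is a descent direction, by Lemma \ref{Lem1} and the positive definiteness of $\hat B$. By induction, all iterates lie in the level set, and $\|y_k\|\le L\|s_k\|$. We have $\delta_{\min}|g_0^Ts_0|\le f_0-f_1$, and \eqref{ref} gives $\delta_{\min}|g_k^Ts_k|\le C_k-C_{k+1}$ for $k\ge1$. Summation proves \eqref{budget}.

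Since $s^Ty/(L\|s\|^2)\le\chi\le1$, Lemma \ref{Lem1} and the lower safeguard give \eqref{angle} in cases (i) and (ii). It remains to bound $\cos\theta_k$ below by a constant in the other cases. This is trivial for $d_k=-g_k$. For RQN it is contained in \cite[Lemmas 1 and 2]{Sun23}, and can be seen as follows. After scaling to $\|\hat s\|=1$, the admissible pairs lie in the compact set given by $\hat s^T\hat y\ge\upsilon$ and $\|\hat y\|\le L+\mu_{\max}$. The BFGS update is continuous and preserves positive definiteness. So the condition number of $\hat B$ after at most $l$ updates is bounded by a constant $K$, and $\cos\theta_k\ge(1-\tilde\eta_1^2)^{1/2}/K$.
\end{proof}

\begin{theorem}\label{Th1}
Suppose that Assumption \ref{Ass1} holds, and let $\xi_k$ and $\zeta_k$ be arbitrary. Then every run with steps $s_0,\dots,s_N$ satisfies
\begin{equation}\label{first}
\sum_{k=0}^N\Big(\min_{j\le k}\|g_j\|^2\Big)\cos\theta_k\le\frac{2L(f_0-f_*)}{c_*(1-\sigma)\delta_{\min}}
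\end{equation}
and
\begin{equation}\label{rate}
\min_{k\le N}\|g_k\|^2\le\frac{2}{c_*^2(1-\sigma)\delta_{\min}}\cdot\frac{L(f_0-f_*)}{1+\sum_{k=1}^N\min\{1,\xi_k/L\}} .
\end{equation}
An infinite run has $\liminf\|g_k\|=0$ if $\sum\xi_k=\infty$, and $\lim\|g_k\|=0$ if $\inf\xi_k>0$.
\end{theorem}

\begin{proof}
For $k\le N$ put $c_k=\cos\theta_k$, $\gamma_k=\min_{j\le k}\|g_j\|$ and $b_k=|g_k^Ts_k|=\|g_k\|\|s_k\|c_k$. Set $c_{N+1}=1$. By \eqref{angle} and \eqref{wolfe}, for $0\le k\le N$,
\[
c_{k+1}\ge\frac{c_*s_k^Ty_k}{L\|s_k\|^2}\ge\frac{c_*(1-\sigma)b_k}{L\|s_k\|^2}=\frac{c_*(1-\sigma)\|g_k\|^2c_k^2}{Lb_k}.
\]
Therefore
\begin{equation}\label{key}
\frac{Lb_k}{c_*(1-\sigma)}\ge\|g_k\|^2\frac{c_k^2}{c_{k+1}}\ge\gamma_k^2(2c_k-c_{k+1}).
\end{equation}
For $k<N$ we have $\gamma_k^2c_{k+1}\le\gamma_{k+1}^2c_{k+1}+\gamma_k^2-\gamma_{k+1}^2$. As $c_0=1$, this gives
\[
\sum_{k=0}^N\gamma_k^2c_{k+1}\le\gamma_0^2+\sum_{k=1}^N\gamma_k^2c_k=\sum_{k=0}^N\gamma_k^2c_k .
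\]
Summing \eqref{key} and using \eqref{budget} proves \eqref{first}. The second inequality of \eqref{angle} then gives \eqref{rate}, and with it the statement on $\liminf\|g_k\|$. If $\inf\xi_k>0$, the $c_k$ are bounded away from zero, and the first inequality of \eqref{key} gives $\sum\|g_k\|^2<\infty$.
\end{proof}

\section{Worst-Case Examples}\label{sec4}

In this section $\xi_k$ is nonincreasing and $\zeta_k$ is arbitrary. We work in dimension $n=m+1$. The examples extend to larger $n$ by adding a multiple of the squared norm of the extra variables.

We call an infinite run \emph{regular} if it has the following properties.
\begin{itemize}
\item[(R1)] The test \eqref{orth} never holds, and every $d_k$ with $k\ge1$ comes from case (i) or (ii).
\item[(R2)] $g_k^Ts_{k-1}=0$ and $t_k=0$ for all $k\ge1$.
\item[(R3)] Whenever case (i) is used, the stepsize is the interpolated value $\bar\alpha_k$.
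\end{itemize}
By (R2), the steps also satisfy the ordinary strong Wolfe conditions, with any decrease parameter up to $1/2$ and any curvature parameter.

\subsection{Construction of Regular Runs}

Fix a unit vector $e\in\mathbb R^{m+1}$ and let $H=e^\perp$. The \emph{data} consist of vectors $G_k\in H$ for $k\ge1$, signed slopes $w_k$ and signed lengths $h_k$ for $k\ge0$. We require $w_kh_k>0$ for $k\ge0$ and $|w_k|<\|G_k\|$ for $k\ge1$. Put $\kappa_k=(1-w_k^2/\|G_k\|^2)^{1/2}$. The data are \emph{admissible} if $w_1=\kappa_1w_0$ and, for $k\ge2$,
\begin{gather}
\kappa_{k-1}G_{k-1}^TG_k=\Big(1-\kappa_k\frac{w_{k-1}}{w_k}\Big)\|G_k\|^2,\label{conj}\\
\dist\big\{G_k,\spn\{G_i:\max\{1,k-m+1\}\le i<k\}\big\}>\tilde\eta_0\|G_k\|.\label{indep}
\end{gather}
Let $\Omega_k$ be the rotation of the plane $\spn\{e,G_k\}$ that maps $e$ to $\kappa_ke-w_kG_k/\|G_k\|^2$. Set $F_0=I$, $F_k=F_{k-1}\Omega_k$ and $u_k=F_ke$. Starting from any $x_0$ and $f_0$, define
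\begin{equation}\label{traj}
g_0=-w_0e,\qquad g_k=F_{k-1}G_k,\qquad x_{k+1}=x_k+h_ku_k,\qquad f_{k+1}=f_k-\tfrac12w_kh_k .
\end{equation}
For $k\ge1$, with $\Delta_k$ as in \eqref{smcg}, define trial points and trial values by
\begin{equation}\label{trial}
\tau_k=\frac{w_{k-1}h_{k-1}}{w_k}\,\frac{\|g_k\|^4}{\Delta_k},\qquad x_k'=x_k+\tau_ku_k,\qquad f_k'=f_k-w_k\tau_k+\frac{w_k\tau_k^2}{2h_k}.
\end{equation}
A function $f$ \emph{interpolates} the data if $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and $f(x_k')=f_k'$ for all $k$.

\begin{lemma}\label{Lem3}
Let $f$ be bounded below and interpolate admissible data. Let $A>0$ satisfy $Aw_{k-1}/h_{k-1}\ge\xi_k$ for all $k\ge1$. Then, for a sufficiently large constant $A'$, the sequence $\{x_k\}$ is a regular run for $Af+A'$. For $k\ge1$ it has $\cos\theta_k=|w_k|/\|G_k\|$, and $\bar\alpha_k=h_k/\tau_k$ in case (i).
\end{lemma}

\begin{proof}
Multiplication by $A$ multiplies $G_k$ and $w_k$ by $A$ and leaves $x_k$ and $x_k'$ unchanged, so we may take $A=1$. The definitions give
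\begin{equation}\label{rec}
g_k^Tu_k=-w_k,\qquad g_{k+1}^Tu_k=0,\qquad u_k=\kappa_ku_{k-1}-w_kg_k/\|g_k\|^2 .
\end{equation}
Hence $s_k^Ty_k=-g_k^Ts_k=w_kh_k>0$. This proves (R2) and the formula for $\cos\theta_k$. The curvature along $s_{k-1}$ is $w_{k-1}/h_{k-1}$, so the lower safeguard always holds. By (R2), case (i) or (ii) applies, and there is neither an adaptive restart nor an acceleration.

The step $s_0$ is a positive multiple of $-g_0$. We have $g_0^Tg_1=0$. For $k\ge2$, the vector $\Omega_{k-1}^TG_{k-1}-\kappa_{k-1}G_{k-1}$ is parallel to $e$, so $g_{k-1}^Tg_k=\kappa_{k-1}G_{k-1}^TG_k$. Admissibility now gives, for $k\ge1$,
\[
y_{k-1}^Tu_k=-w_k+\kappa_kw_{k-1}+w_k\,g_{k-1}^Tg_k/\|g_k\|^2=0 .
\]
Thus $s_k$ is a descent vector in $\spn\{g_k,s_{k-1}\}$ that is orthogonal to $y_{k-1}$, so it is a positive multiple of $d_k^{HS}$. Since $g_k^Ts_{k-1}=0$, we also have $\bar d_k=(s_{k-1}^Ty_{k-1}\|g_k\|^2/\Delta_k)\,d_k^{HS}$. Taking the inner product with $g_k$ shows that $\bar d_k=\tau_ku_k$. The interpolating quadratic is therefore $f_k-w_k\tau_k\alpha+w_k\tau_k^2\alpha^2/(2h_k)$. Its minimizer is $h_k/\tau_k$, which proves (R3).

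For $0\le i<k$,
\[
u_i=F_{k-1}\Omega_{k-1}^T\cdots\Omega_{i+1}^Te\in F_{k-1}\spn\{e,G_{i+1},\dots,G_{k-1}\}.
\]
Since $g_k=F_{k-1}G_k$ and all $G_i$ are orthogonal to $e$, \eqref{indep} shows that \eqref{orth} fails for $k\ge2$. It fails for $k=1$ because $g_1\perp d_0$. This proves (R1).

Finally, choose $A'$ so that, after the shift, $f_*>0$ and $f_0-f_*\le0.95f_*$. As $f_k\le C_k\le f_0$, we get $\eta_k=0.9$ and $Q_{k+1}\le10$ throughout. Then $Q_{k+1}\delta_k\le1/2$, and $f_{k+1}=f_k+\frac12g_k^Ts_k$ gives \eqref{wolfe}.
\end{proof}

\subsection{Runs with Prescribed Gradient Norms}

\begin{lemma}\label{Lem4}
Let $m\ge2$. There are an absolute constant $L_0\ge1$ and a number $\nu\in(0,1)$, depending only on $m$ and $\tilde\eta_0$, with the following property. Let $\{c_k\}_{k\ge1}$ and $\{\gamma_k\}_{k\ge1}$ be positive sequences with
\[
c_1=\nu,\qquad 1-\nu\le\frac{c_{k+1}}{c_k}\le1,\qquad 1-\nu\le\frac{\gamma_{k+1}}{\gamma_k}\le1+\nu,\qquad V:=\sum_kc_k\gamma_k^2+\sup_k\gamma_k^2<\infty .
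\]
Then there are admissible data with $\|g_0\|\ge\nu\gamma_1$ and
\[
\|g_k\|=\gamma_k,\qquad w_{k-1}/h_{k-1}\ge c_k,\qquad 1\le h_k/\tau_k\le3\qquad(k\ge1).
\]
They are interpolated by a function with $L_0$-Lipschitz gradient and $f_0-f_*\le V$.
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ depend only on $m$, and $\nu$ is taken sufficiently small.

\emph{The data.} Put $w_k=c_k\gamma_k$, $h_k=\gamma_k$ and $G_k=\gamma_kE_k$ for $k\ge1$, where the $E_k\in H$ are unit vectors. Put $w_0=w_1/\kappa_1$ and $h_0=\gamma_1/4$. Condition \eqref{conj} prescribes
\[
E_{k-1}^TE_k=r_k:=\frac{\gamma_k}{\kappa_{k-1}\gamma_{k-1}}\Big(1-\kappa_k\frac{w_{k-1}}{w_k}\Big),\qquad |r_k|\le3\nu .
\]
Choose $E_1$ arbitrarily. For $k\ge2$, let $N_k\in H$ be a unit vector orthogonal to the preceding $m-1$ vectors $E_i$, or to all preceding ones if there are fewer. Choose its sign so that $e^TF_{k-1}N_k\le0$, and set $E_k=r_kE_{k-1}+(1-r_k^2)^{1/2}N_k$. The data are admissible when $1-9\nu^2>\tilde\eta_0^2$. Moreover, $|E_i^TE_k|\le3\nu$ for $0<k-i<m$.

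\emph{The run stays close to the direction $e$.} Let $v_k$ be the projection of $F_k^Te$ onto $H$, so that $\|v_k\|^2=1-(e^Tu_k)^2$. By \eqref{rec},
\[
e^Tu_i=\kappa_i\,e^Tu_{i-1}-c_i\,v_{i-1}^TE_i .
\]
For $i\ge2$ the choice of sign gives $v_{i-1}^TE_i\le3\nu\|v_{i-1}\|$, and hence $-v_{i-1}^TE_i\ge|v_{i-1}^TE_i|-6\nu\|v_{i-1}\|$. Consider a block $k<i\le k+m$ with $k\ge1$, and put $c=c_{k+1}$. On this block $c/2\le c_i\le c$, $\kappa_i=1-O(c^2)$ and $v_{i-1}=v_k+O(c)$. Its vectors $E_i$ form a nearly orthonormal basis of $H$, so $\sum_i|v_k^TE_i|\ge\|v_k\|/2$. Summation gives
\[
e^Tu_{k+m}-e^Tu_k\ge c\big(\tfrac14-6m\nu\big)\|v_k\|-O(c^2)\ge c\big(\tfrac18\|v_k\|-O(\nu)\big).
\]
Thus the angle between $u_k$ and $e$ can increase over a block only if its sine is $O(\nu)$ at the start of the block. Within a block it changes by $O(\nu)$, and $u_1=e+O(\nu)$. Induction over the blocks gives $u_k=e+O(\nu)$ uniformly in $k$.

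\emph{Interpolation.} We have $\|g_1\|^4/\Delta_1=2+O(\nu)$, and $\|g_k\|^4/\Delta_k=\frac12+O(\nu)$ for $k\ge2$. Hence $\tau_k=(\frac12+O(\nu))\gamma_k$ for all $k\ge1$. Put $\gamma_0=\gamma_1$. The coordinates $e^Tx$ of the points $x_0,x_1,x_1',x_2,x_2',\dots$ increase, and the gaps next to $x_k$ are at least $\gamma_k/5$. The prescribed values decrease along this list, by at most $\gamma_k^2$ across these gaps.

Let $\psi:\mathbb R\to\mathbb R$ take the prescribed values at these coordinates, be the cubic with zero end slopes between consecutive ones, and be constant outside their range. Then $\psi$ is nonincreasing and $\psi'$ is $150$-Lipschitz. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$, and define
\[
f(x)=\psi(e^Tx)+\sum_{k\ge0}\varphi\big(20\|x-x_k\|/\gamma_k\big)\,g_k^T(x-x_k).
\]
The summands have disjoint supports that contain no trial point. Since $\|g_k\|\le\gamma_k$, their Hessians are bounded by an absolute constant. Either the sum is locally finite, or $\gamma_k\to0$ and it converges uniformly together with its gradient. So $f$ interpolates the data, and its gradient is Lipschitz with an absolute constant. Finally, $f_0-f_*\le\frac12\sum_{k\ge0}w_kh_k+\sup\gamma_k^2\le V$.
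\end{proof}

If $L\ge L_0\xi_1/\nu$, the sequence
\begin{equation}\label{cseq}
c_1=\nu,\qquad c_k=\max\{(1-\nu)c_{k-1},\,L_0\xi_k/L\}\quad(k\ge2)
\end{equation}
satisfies the ratio condition of Lemma \ref{Lem4}, and Lemma \ref{Lem3} applies with $A=L/L_0$. We use this choice in the next two proofs.

\begin{theorem}\label{Th2}
Let $n>m\ge2$ and let $\xi_k$ be nonincreasing. There is $K\ge1$, depending only on $m$ and $\tilde\eta_0$, such that the following holds for all $L>K\xi_1$, $\Delta>0$ and $N\ge1$. Some function with $L$-Lipschitz gradient on $\mathbb R^n$ has a regular run with $f_0-f_*\le\Delta$ and
\[
\min_{k\le N}\|g_k\|^2\ge\frac1K\cdot\frac{L\Delta}{1+\sum_{k=1}^N\xi_k/L}.
\]
\end{theorem}

\begin{proof}
Take $\gamma_k=\gamma(1-\nu)^{\max\{0,k-N\}}$. Summing $c_k\le(1-\nu)c_{k-1}+L_0\xi_k/L$ gives $\sum_{k\le N}c_k\le1+(L_0/\nu)\sum_{k\le N}\xi_k/L$. Also $\sum_{k>N}c_k\gamma_k^2\le\gamma^2$. Hence the gap of $Af+A'$ is at most
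\[
AV\le\frac{3L\gamma^2}{\nu}\Big(1+\sum_{k=1}^N\xi_k/L\Big).
\]
Choose $\gamma$ so that the right side equals $\Delta$. The gradients of $Af+A'$ at $x_0,\dots,x_N$ have norms at least $L\nu\gamma/L_0$. This proves the claim with $K=3L_0^2/\nu^3$.
\end{proof}

\begin{remark}
Theorem \ref{Th2} matches \eqref{rate} up to a factor independent of $N$, $n$, $\Delta$ and both thresholds. For constant $\xi_k=\bar\xi_1<L/K$ and $\varepsilon^2\le L\Delta/(4K)$, the worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ is therefore of order $L^2\Delta/(\bar\xi_1\varepsilon^2)$. The upper constant depends on $L$ through $c_*$. In comparison, the gradient method with stepsize $1/L$ needs at most $2L\Delta/\varepsilon^2$ iterations.
\end{remark}

\begin{theorem}\label{Th3}
Let $n>m\ge2$ and let $\xi_k$ be nonincreasing with limit zero. Then some function that is bounded below and has a Lipschitz gradient on $\mathbb R^n$ has a regular run with $\limsup\|g_k\|>0$.
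\end{theorem}

\begin{proof}
Fix $L>L_0\xi_1/\nu$. The sequence \eqref{cseq} tends to zero. So there are indices $k_1<k_2<\cdots$ with $\sum_kc_k(1+\nu)^{-2|k-k_i|}\le2^{-i}$. The sequence $\gamma_k=\max_i(1+\nu)^{-|k-k_i|}$ satisfies the conditions of Lemma \ref{Lem4} with $V\le2$, and $\gamma_{k_i}=1$ for all $i$.
\end{proof}

\subsection{A Bounded Cycle for Summable Safeguards}

The preceding runs never revisit a region. A bounded nonconvergent run must do so, and then its values and gradients at successive visits must be compatible. We first solve these compatibility equations for a model cycle of period $m\ge6$, whose slopes shrink by a factor $\lambda\in[\frac12,1]$ per period.

Let $W\ge16$ and $T=m-\frac{15}4$. Define positions $a_j$ and slopes $p_j$ by
\[
\begin{array}{c|ccccc}
j&0&1&2&3&4\le j\le m-1\\\hline
a_j&0&1/W&4/W&T&m-j\\
p_j&W&W&1&-1&-1
\end{array}
\]
and extend them by $a_{j+m}=a_j$ and $p_{j+m}=\lambda p_j$. Put
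\[
\ell_j=a_{j+1}-a_j,\qquad D_j=\frac12\sum_{i=j}^{j+m-1}p_i\ell_i .
\]
Then $p_j\ell_j>0$, and $D_0/2\le D_j\le D_0=T+2-2/W\le2T$ for $0\le j<m$.

Let $\Gamma$ be a positive definite $m\times m$ matrix, with indices read modulo $m$. It will be the Gram matrix of the gradients of one period. The model values of the offsets in \eqref{trial} are
\begin{equation}\label{tauhat}
\hat\tau_j=\frac{p_{j-1}\ell_{j-1}}{p_j}\cdot\frac{\Gamma_{jj}^2}{\frac32\Gamma_{jj}(\Gamma_{jj}-2\Gamma_{j-1,j}+\Gamma_{j-1,j-1})-(\Gamma_{jj}-\Gamma_{j-1,j})^2}\quad(1\le j\le m),
\end{equation}
and $\hat\tau_0=\hat\tau_m$.

\begin{lemma}\label{Lem5}
Let $m\ge6$ and $0<\eta<1/m$. There are $W\ge16$ and a smooth family of symmetric positive definite matrices $\Gamma(\lambda)$, $\lambda\in[\frac12,1]$, with $\Gamma_{00}$ independent of $\lambda$, such that
\begin{align}
\Gamma_{j-1,j}&=(1-p_{j-1}/p_j)\,\Gamma_{jj}&&(1\le j\le m),\label{P1}\\
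\sum_{i=j+1}^{j+m-1}p_i(a_i-a_j)\frac{\Gamma_{ij}}{\Gamma_{ii}}&=-D_j&&(0\le j<m),\label{P2}\\
|\Gamma_{ij}|&\le\eta\,(\Gamma_{ii}\Gamma_{jj})^{1/2}&&(0\le i<j<m).\label{P3}
\end{align}
Moreover, $0<\hat\tau_j/\ell_j<1$, and the $2m$ compact sets $\{a_j\}$ and $\{a_j+\hat\tau_j(\lambda):\frac12\le\lambda\le1\}$, $0\le j<m$, are pairwise disjoint.
\end{lemma}

\begin{proof}
Fix $W=16/\eta^2$ and let $\epsilon\to0$. All estimates are uniform in $\lambda$. Put $\Gamma_{00}=\epsilon^4$, $\Gamma_{22}=\epsilon^2$ and $\Gamma_{jj}=1$ for $j\notin\{0,2,3\}$. The entries $\Gamma_{33}$ and $\Gamma_{03}$ are determined last. Equation \eqref{P1} requires
\[
\Gamma_{12}=(1-W)\epsilon^2,\qquad\Gamma_{23}=2\Gamma_{33},\qquad\Gamma_{m-1,0}=\Big(1+\frac1{\lambda W}\Big)\epsilon^4,
\]
and that the other cyclically adjacent entries vanish. With unknowns $K_j$, put
\[
\Gamma_{j3}=K_j\Gamma_{33}\quad(j=1,\ m-1),\qquad\Gamma_{j0}=K_j\Gamma_{00}\quad(j=2\text{ and }4\le j\le m-2).
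\]
Since $m\ge6$, these pairs and the pair $(0,3)$ are not cyclically adjacent. All other off-diagonal entries are zero, apart from those given by symmetry.

Let $j\notin\{0,3\}$. The unknown $K_j$ occurs in equation $j$ of \eqref{P2} with a nonzero coefficient independent of $\epsilon$. The only other nonzero ratios $\Gamma_{ij}/\Gamma_{ii}$ in these equations are
\[
1-W\ \ (j=1),\qquad (1-W)\epsilon^2\text{ and }2\ \ (j=2),\qquad 1+1/(\lambda W)\ \ (j=m-1).
\]
So equation $j$ determines $K_j=O(1)$, smoothly in $\lambda$ and independently of $\Gamma_{33}$ and $\Gamma_{03}$.

For $i\notin\{0,3\}$ we have $\Gamma_{ii}\ge\epsilon^2$, while $\Gamma_{i0}/\Gamma_{00}$ and $\Gamma_{i3}/\Gamma_{33}$ are now known and bounded. Equations $0$ and $3$ of \eqref{P2} therefore read
\[
T\,\frac{\Gamma_{03}}{\Gamma_{33}}=D_0+R_0,\qquad \lambda WT\,\frac{\Gamma_{03}}{\epsilon^4}=D_3+R_3\frac{\Gamma_{33}}{\epsilon^4},
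\]
with known smooth functions $R_0,R_3=O(\epsilon^2)$. For small $\epsilon$ they have the solution
\[
\Gamma_{33}=\frac{\epsilon^4D_3}{\lambda W(D_0+R_0)-R_3}>0,\qquad\Gamma_{03}=\frac{D_0+R_0}{T}\,\Gamma_{33}.
\]
Thus $\Gamma_{33}$ has order $\epsilon^4$, and
\[
\frac{\Gamma_{03}^2}{\Gamma_{00}\Gamma_{33}}\longrightarrow\frac{D_0D_3}{\lambda WT^2}\le\frac8W=\frac{\eta^2}2 .
\]
Every other off-diagonal ratio $\Gamma_{ij}/(\Gamma_{ii}\Gamma_{jj})^{1/2}$ is $O(\epsilon)$. This proves \eqref{P3}. The matrix scaled to unit diagonal is strictly diagonally dominant, so $\Gamma$ is positive definite.

The second factor in \eqref{tauhat} is positive, so $\hat\tau_j$ has the sign of $\ell_j$. This factor tends to $2$ if $\Gamma_{j-1,j-1}/\Gamma_{jj}\to0$, which is the case for $j=1,4$. It tends to $0$ if that ratio tends to infinity, which is the case for $j=2,3,m$. It equals $\frac12$ for $5\le j<m$. Hence
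\[
\hat\tau_0,\hat\tau_2,\hat\tau_3\to0,\qquad\hat\tau_1\to2/W,\qquad\hat\tau_j\to-\tfrac12\quad(4\le j<m).
\]
As $\ell_1=3/W$ and $\ell_j=-1$ for $4\le j<m$, we get $0<\hat\tau_j/\ell_j<1$. The points $a_j+\hat\tau_j$ tend to the distinct numbers $0$, $3/W$, $4/W$, $T$ and $m-j-\frac12$. Such a limit is one of the positions only for $j=0,2,3$, when it is $a_j$ itself, and $\hat\tau_j\ne0$. Fixing a small $\epsilon$ completes the proof.
\end{proof}

A Lipschitz gradient can change only in proportion to the distance between successive visits. The ratio $\lambda$ must therefore vary slowly, and the next lemma shows that this costs nothing.

\begin{lemma}\label{Lem6}
Let $\xi_k\ge0$ be nonincreasing and summable, and let $\bar z>0$. There is a positive sequence $\{z_q\}_{q\ge0}$ whose ratios $\lambda_q=z_{q+1}/z_q$ satisfy
\[
\sum_qz_q\le\bar z,\qquad\tfrac12\le\lambda_q\le1,\qquad|\lambda_{q+1}-\lambda_q|\le z_q,\qquad\sup_{k\ge1}\xi_k/z_k<\infty .
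\]
\end{lemma}

\begin{proof}
Take an integer $M\ge\max\{3,24/\bar z\}$ and put $M_i=2^iM$. By Cauchy condensation, there is $\vartheta>0$ with $\vartheta\sum_{i\ge0}M_i\xi_{M_i}\le\bar z/4$. Define $z_q=z(q)$, where
\[
z(x)=\frac6{(x+M)^2}+\vartheta\sum_{i\ge0}\frac{M_i^2\xi_{M_i}}{(x+M_i)^2},\qquad x\ge0 .
\]
Since $\sum_{q\ge0}(q+M_i)^{-2}\le2/M_i$, we have $\sum z_q\le\bar z$. Termwise differentiation gives
\[
-\frac2{x+M}\le\frac{z'}z\le0,\qquad0\le\frac{z''}z\le\frac6{(x+M)^2}.
\]
Thus $e^{-2/3}\le\lambda_q\le1$ and $|(\log z)''|\le6/(x+M)^2$. It follows that
\[
|\lambda_{q+1}-\lambda_q|\le|\log\lambda_{q+1}-\log\lambda_q|\le6/(q+M)^2\le z_q .
\]
Finally, $z_k\ge\vartheta\xi_{M_i}/9\ge\vartheta\xi_k/9$ for $M_i\le k<2M_i$.
\end{proof}

We use the $C^{1,1}$ form of Whitney's extension theorem \cite{Whitney34,Wells73}. Let $\mathcal E\subset\mathbb R^n$, $\Phi:\mathcal E\to\mathbb R$ and $Y:\mathcal E\to\mathbb R^n$. Suppose that, for some $K$ and all $x,x'\in\mathcal E$,
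\begin{equation}\label{whitney}
\|Y(x')-Y(x)\|\le K\|x'-x\|,\qquad|\Phi(x')-\Phi(x)-Y(x)^T(x'-x)|\le K\|x'-x\|^2 .
\end{equation}
Then there is a function $f$ with Lipschitz gradient on $\mathbb R^n$ such that $f=\Phi$ and $\nabla f=Y$ on $\mathcal E$.

\begin{theorem}\label{Th4}
Let $n>m\ge6$ and let $\xi_k\ge0$ be nonincreasing with $\sum\xi_k<\infty$. There is a function on $\mathbb R^n$ with Lipschitz gradient and compact level sets that has a regular run with
\[
\inf_k\|g_k\|>0 .
\]
The iterates have exactly $m$ accumulation points, and $\cos\theta_k\ge c\,\xi_k$ for some $c>0$ and all $k\ge1$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{Lem5} with $\eta=(1-\tilde\eta_0^2)/(4m)$. Identify $H$ with $\mathbb R^m$, and let $\hat G_j(\lambda)$, with $j$ read modulo $m$, be the columns of the upper triangular Cholesky factor of $\Gamma(\lambda)$. They are smooth in $\lambda$, and $\hat G_i^T\hat G_j=\Gamma_{ij}$. Take $z_q$ and $\lambda_q$ from Lemma \ref{Lem6}, with $\bar z$ sufficiently small. The constants in $O(\cdot)$, and the positive constants $c'$ and $c''$ below, depend only on $m$ and $\tilde\eta_0$. The proof has four steps.

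\textbf{(i) Admissible data.} Write $k=1+qm+j$ with $q\ge0$ and $0\le j<m$. Prescribe
\[
w_k=z_qp_j,\qquad h_k=\ell_j,\qquad\|G_k\|^2=\Gamma_{jj}(\lambda_q),
\]
and put $w_0=w_1/\kappa_1$, $h_0=m$ and $x_0=-me$. This determines $\kappa_k=1+O(z_q^2)$.

For $1\le j\le m$, replace the entry $(j-1,j)$ of $\Gamma(\lambda_q)$, and its symmetric entry, by the value that \eqref{conj} requires of $G_{qm+j}^TG_{qm+j+1}$. By \eqref{P1} the change is $O(z_q^2)$, so the matrix remains positive definite. Let $G_{qm+1},\dots,G_{qm+m}$ be the columns of its upper triangular Cholesky factor. The first column is $(\Gamma_{00}^{1/2},0,\dots,0)^T$ for every $q$. Hence \eqref{conj} holds exactly, both within each period and between periods.

From now on, model quantities are evaluated at $\lambda_q$. Lemma \ref{Lem6} gives, for $0\le i\le m$,
\begin{equation}\label{near}
G_{k+i}=\hat G_{j+i}+O(z_q),\qquad w_{k+i}=z_qp_{j+i},\qquad F_{k+i-1}=F_k+O(z_q).
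\end{equation}
In the same way, using $z_{q-1}\le2z_q$ when $j=0$, we get $\tau_k=\hat\tau_j+O(z_q)$ for $k\ge2$. Since $g_0=O(z_0)$, we have $\tau_1=2m+O(z_0)$. By \eqref{P3}, any $m$ consecutive vectors $G_k/\|G_k\|$ have pairwise inner products of modulus at most $2\eta$. Their Gram matrix has smallest eigenvalue at least $1-2m\eta>\tilde\eta_0^2$. This gives \eqref{indep}, also for the shorter initial windows, so the data are admissible.

\textbf{(ii) Successive visits.} By \eqref{rec} and \eqref{near}, for $1\le i\le m$,
\[
u_{k+i}-u_{k+i-1}=-z_qp_{j+i}F_k\hat G_{j+i}/\|\hat G_{j+i}\|^2+O(z_q^2).
\]
The lengths of one period sum to zero. Summation by parts therefore gives, for bounded $\tau$,
\begin{equation}\label{drift}
(x_{k+m}+\tau u_{k+m})-(x_k+\tau u_k)=z_qF_kv_j(\tau)+O(z_q^2),
\end{equation}
where
\[
v_j(\tau)=\sum_{i=j+1}^{j+m}p_i(a_i-a_j-\tau)\frac{\hat G_i}{\Gamma_{ii}}\in H .
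\]
For each fixed $j$ we form two sequences $(X_q,\Phi_q,Y_q)$ of points, values and gradients. We claim that both satisfy
\begin{equation}\label{strand}
\begin{gathered}
\|X_{q+1}-X_q\|+\|Y_{q+1}-Y_q\|=O(z_q),\qquad\Phi_q-\Phi_{q+1}\ge c'z_q,\\
\Phi_{q+1}-\Phi_q-Y_q^T(X_{q+1}-X_q)=O(z_q^2).
\end{gathered}
\end{equation}

The first sequence is $(x_k,f_k,g_k)$. Here $f_{k+m}-f_k=-z_qD_j$ and $g_k=F_k\hat G_j+O(z_q)$. Equation \eqref{P2} says that $\hat G_j^Tv_j(0)=-D_j$. So \eqref{strand} follows from \eqref{near} and \eqref{drift}.

The second sequence is $(x_k',f_k',g_k')$ for $k\ge2$, where we are free to choose $g_k'$. Since $\tau_{k+m}-\tau_k=O(z_q)$, equations \eqref{trial} and \eqref{drift} give
\[
x_{k+m}'-x_k'=z_qF_kv_j(\hat\tau_j)+(\tau_{k+m}-\tau_k)u_k+O(z_q^2),\qquad f_{k+m}'-f_k'=-z_qD_j'+O(z_q^2),
\]
with $D_j'=D_j-(1-\lambda)p_j\hat\tau_j\big(1-\hat\tau_j/(2\ell_j)\big)$. As $p_j\hat\tau_j(1-\hat\tau_j/(2\ell_j))\le p_j\ell_j/2\le D_j$, we have $D_j'\ge D_j/2$. The vector $v_j(\hat\tau_j)$ is nonzero, because the $\hat G_i$ are linearly independent and its coefficients are nonzero by Lemma \ref{Lem5}. Put
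\[
g_k'=-D_j'\,F_kv_j(\hat\tau_j)/\|v_j(\hat\tau_j)\|^2 .
\]
This vector is orthogonal to $u_k$, and it is $F_k$ times a smooth function of $\lambda_q$. Hence \eqref{strand} holds again.

\textbf{(iii) Extension.} Take $q<q'$ in one of these $2m$ sequences and put $r=z_q+\dots+z_{q'-1}\le\bar z$. Summing \eqref{strand} gives $\|X_{q'}-X_q\|+\|Y_{q'}-Y_q\|=O(r)$ and $\Phi_q-\Phi_{q'}\ge c'r$. It also gives
\[
\Phi_{q'}-\Phi_q-Y^T(X_{q'}-X_q)=O(r^2)\qquad\text{for }Y=Y_q\text{ and }Y=Y_{q'}.
\]
Since $Y_q=O(1)$ and $\bar z$ is small, the last two estimates imply $\|X_{q'}-X_q\|\ge c''r$. So \eqref{whitney} holds within each sequence.

We have $x_1=0$ and $F_k=I+O(\bar z)$. Together with \eqref{strand}, this gives
\[
x_k=a_je+O(\bar z)\quad(k\ge1),\qquad x_k'=(a_j+\hat\tau_j)e+O(\bar z)\quad(k\ge2).
\]
The two remaining points are $x_0=-me$ and $x_1'=2me+O(\bar z)$, and we assign the gradient $0$ to $x_1'$. By Lemma \ref{Lem5}, the $2m$ sequences and these two points lie at positive distances from one another. All points, values and gradients are bounded, so \eqref{whitney} holds for the remaining pairs too.

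Let $\tilde f$ be an extension. Take a smooth compactly supported $\varphi$ that equals $1$ on an open ball containing all the points. Then $f=\varphi\tilde f+(1-\varphi)\|x\|^2$ interpolates the data and has a Lipschitz gradient and compact level sets.

\textbf{(iv) The run.} As $z_q$ is nonincreasing, $w_{k-1}/h_{k-1}$ and $|w_k|/\|G_k\|$ are bounded below by a constant multiple of $z_k$. Since $\sup\xi_k/z_k<\infty$, Lemma \ref{Lem3} applies for large $A$ and gives a regular run with $\cos\theta_k\ge c\,\xi_k$. Its gradient norms are $Aw_0>0$ and $A\Gamma_{jj}(\lambda_q)^{1/2}$, which are bounded away from zero. Each of the $m$ sequences of iterates converges by \eqref{strand}, and their limits are distinct.
\end{proof}

Theorems \ref{Th1}, \ref{Th3} and \ref{Th4} combine into the following criterion. With the default memory it applies to all $n\ge12$.

\begin{corollary}\label{Cor1}
Let $n>m\ge6$, let $\xi_k\ge0$ be nonincreasing, and let $\zeta_k$ be arbitrary. Consider all infinite runs on functions satisfying Assumption \ref{Ass1}.
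\begin{enumerate}
\item All of them have $\lim\|g_k\|=0$ if and only if $\inf\xi_k>0$.
\item All of them have $\liminf\|g_k\|=0$ if and only if $\sum\xi_k=\infty$. This equivalence remains true if only functions with compact level sets are considered.
\end{enumerate}
\end{corollary}

\begin{remark}
The condition $n>m$ cannot be dropped. If $n=m$ and the stored directions are linearly independent, as assumed in \cite{Sun23}, then $\mathcal S_m=\mathbb R^n$. The algorithm stays in the RQN iteration from then on, and $\|g_k\|\to0$ for any thresholds.
\end{remark}

\begin{remark}
When $\zeta_k=\infty$, the examples do not rely on a hostile line search. Case (i) is then always used, and the stepsizes $h_k/\tau_k$ lie in a compact subinterval of $(0,\infty)$ that depends only on $m$ and $\tilde\eta_0$. If $[\alpha_{\min},\alpha_{\max}]$ contains this interval, every stepsize after the first is the algorithm's own initial stepsize. In case (ii) we claim only that the step satisfies \eqref{wolfe} and (R2). We do not claim that the steps are the first local minimizers along their lines.
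\end{remark}

\begin{remark}
The untruncated directions of Dai and Kou \cite{Dai13} and of Hager and Zhang \cite{Hager05} are
\[
d_k=d_k^{HS}-\beta\,\frac{\|y\|^2\,g^Ts}{(s^Ty)^2}\,s,\qquad\beta=1\text{ and }\beta=2 .
\]
In the normalization of Lemma \ref{Lem1}, $-g^Td_k\ge1-|r|+r^2$ and $\|d_k\|\le(2+2|r|)/\chi$, so $\cos\theta_k\ge\chi/5$. Under (R2) these directions equal $d_k^{HS}$. Hence Theorems \ref{Th1} and \ref{Th2} and Corollary \ref{Cor1}, apart from the statement (R3), also hold for these two methods when they use \eqref{wolfe} and restart whenever the lower safeguard fails. The regular runs are also runs of the PRP and HS methods.
\end{remark}

\section{Conclusions}\label{sec5}

For RL\_SMCG with $n>m\ge6$ and nonincreasing thresholds, we have determined what the curvature safeguards must provide. The upper threshold can be removed. The conclusion $\lim\|g_k\|=0$ of \cite{Sun23} requires a lower threshold bounded away from zero. The weaker conclusion $\liminf\|g_k\|=0$ holds exactly when the thresholds are not summable, so $1/k$ suffices and $1/(k\log^2(k+1))$ does not, even on compact level sets. The orthogonality test does not replace this safeguard for any tolerance below one.

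Our functions have Lipschitz gradients, as in \cite{Sun23}. We have not shown that the cycle can be made smoother, or that the example of Theorem \ref{Th3} can be given compact level sets.

\end{document}
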